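\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bs}{\bm{s}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bx}{\bm{x}}
\DeclareMathOperator{\OptDel}{OptDel}

\title{Exact change: An optimal composition theorem\\ for output differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output differential privacy (ODP), also called ex-post privacy, lets the privacy cost of a mechanism depend on its output. Hartmann, Bindschaedler, Bentkamp and West proved that these realized costs can be added up, which is the analogue of simple composition. We prove an analogue of optimal heterogeneous composition. Our privacy filter takes an arbitrary list $s_1\le\dots\le s_n$ as its budget, charges $\ln\cosh(a/2)$ for a realized cost $a$, and compares charges with the budget by weak majorization. We determine its worst-case $\delta$ exactly, for every list and every $\varepsilon\ge0$. It equals $\E(1-e^{(\varepsilon-Y)/2})_+$, where $Y$ is a sojourn time in an explicit single-server queue. No filter that admits the same list together with sufficiently small extra costs has a smaller $\delta$. The result stays exact in the presence of approximate mechanisms and of an additional linear budget, and in this form it contains the theorem of Hartmann et al.\ as the case $n=0$.
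\end{abstract}

\section{Introduction}

Differential privacy (DP) limits how much the distribution of a published result may change when one record of the database changes. We fix a symmetric neighboring relation with at least one pair of distinct neighbors.

\begin{definition}[Differential Privacy \cite{DMNS,DKMMN}]
A mechanism $M$ is \emph{$(\varepsilon,\delta)$-DP} if
$\Pr(M(\bx)\in S)\le e^\varepsilon\Pr(M(\bx')\in S)+\delta$
for all neighbors $\bx,\bx'$ and all sets $S$ of outputs.
\end{definition}

Many mechanisms use their full $\varepsilon$ only on some outputs. Hartmann et al.\ \cite{HBBW} therefore attach a cost $\cE(o)$ to each output $o$. Their main theorem \cite[Thm.~7]{HBBW} says that an adaptive interaction is $(\varepsilon_t,\delta_t)$-DP if the costs of the outputs that actually occur can never sum to more than $\varepsilon_t$, and the $\delta$-parameters never to more than $\delta_t$. They ask whether better than linear accounting is possible \cite[App.~A]{HBBW}. For ordinary DP, linear accounting was followed by advanced composition \cite{DRV} and eventually by exact formulas \cite{KOV,MV}. In this paper we give an exact formula for output-dependent costs.

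An example shows why the classical formulas cannot be reused. Consider a mechanism with two outputs, whose privacy losses are $+\eta$ and $-s$, where $\eta$ is tiny. Give them the costs $\eta$ and $s$. The second output has probability about $\eta/(e^s-1)$. Over $x/\eta$ repetitions it fails to appear with probability about $e^{-x/(e^s-1)}$. In that event the total privacy loss is $x$, although the squared costs sum to only $x\eta$. So an expensive output creates an exponentially distributed loss before it is ever paid for. We show that the worst possible adversary does just this, once for each entry of the budget, starting from the smallest.

\subsection{Our contributions}

\xhdr{An exact composition theorem}
We define a family of filters for arbitrary ODP mechanisms and compute the smallest valid $\delta$ of each member at each $\varepsilon$ (Thm.~\ref{thm:main}). The budget may be heterogeneous, the number of mechanisms is unrestricted, and the realized costs may come in any order and need not match the entries of the budget. There are no error terms and no smallness assumptions.

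\xhdr{A lower bound for other filters}
The same value is the infimum over all filters that admit a given list of costs together with sufficiently small extra costs (Thm.~\ref{thm:all}). This includes every filter that charges $o(a)$ for a small cost $a$ and admits the list with room to spare.

\xhdr{Closed forms}
The optimal $\delta$ has explicit expressions (Sec.~\ref{sec:eval}). The simplest one concerns pure mechanisms: the rule $\prod_i\cosh(\varepsilon^i/2)\le\cosh(s/2)$ on the realized costs $\varepsilon^i$ has worst-case $\delta$ exactly
\[
\tanh(s/2)\,\exp\bigl(-\varepsilon/(e^s-1)\bigr).
\]

\subsection{Organization of the paper}
Sec.~\ref{sec:related} reviews earlier work. Sec.~\ref{sec:main} defines the filter and states the two theorems, Sec.~\ref{sec:eval} evaluates and applies them, and Sec.~\ref{sec:concl} concludes. Appendix~\ref{app:tangent} proves the inequality on which the argument rests. The upper and lower bounds follow in Appendices~\ref{app:upper} and~\ref{app:lower}.

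\section{Related work}\label{sec:related}

For privacy parameters fixed in advance, the optimal composition bound is due to Kairouz et al.\ \cite{KOV} in the homogeneous case and to Murtagh and Vadhan \cite{MV} in the heterogeneous case. Both reduce to independent randomized responses. The example above rules out this reduction in our setting. We do use their way of splitting off the $\delta$-part of a mechanism, which Lemma~\ref{lem:split} extends to ODP.

Privacy filters were introduced by Rogers et al.\ \cite{RRUV} to handle adaptively chosen parameters. Feldman and Zrnic \cite{FZ} and Whitehouse et al.\ \cite{WRRW} gave filters that match advanced composition. Tran et al.\ \cite{TKRH} and Regehr et al.\ \cite{RHL} showed that exact non-adaptive accounting does not in general give a valid filter. Regehr et al.\ also describe the worst case of a filter by a Bellman equation and design filters by updating a residual budget, as our proof does. The function $\ln\cosh(\varepsilon/2)$ appears in their work as the asymptotic cost, up to scaling, of a pure DP query against a Gaussian budget. In all of these results the charge for a mechanism is known before its output is drawn.

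Output-dependent guarantees go back to the ex-post privacy of Ligett et al.\ \cite{LNRWW}. After Hartmann et al., linear filters for such guarantees were given by Rogers et al.\ \cite{RSWR} and Lebensold et al.\ \cite{LPB}. Rogers et al.\ obtain advanced rates for the Brownian mechanism. They also remark that adding up cannot be improved for general mechanisms. That remark concerns ex-post bounds on the loss of a transcript, whereas we bound the $(\varepsilon,\delta)$-guarantee of a filtered interaction. Ghazi et al.\ \cite{GKK} and R\"ais\"a et al.\ \cite{RKH} develop ex-post R\'enyi DP and its composition. The conversion in \cite[Lemma~7]{GKK} turns a pure ex-post cost into a R\'enyi cost of the same size, so it again leads to linear accounting for our mechanisms. Taylor et al.\ \cite{TVC1,TVC2} study filters that inspect the realized interaction itself and prove separations between levels of information. Our filter sees only the reported costs. None of these papers determines the exact guarantee of a sublinear filter for general ODP mechanisms.

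Our proof uses Burkholder's method of special functions \cite{Ose}. The closest mathematical precedent is the work of Stolyarov et al.\ \cite{SVZZ} on martingales with a bounded square function. They prove sharp exponential tail bounds with a Bellman function built from tangents and chords. Our one-entry case is a likelihood-ratio analogue of their problem, and the operator $T_a$ below corresponds to their construction. For a budget with several entries one must also determine how to order and divide the large steps, and most of Appendix~\ref{app:tangent} is devoted to this.

\section{Optimal composition of ODP mechanisms}\label{sec:main}

All sets, functions and strategies are assumed to be measurable.

\begin{definition}[Output Differential Privacy \cite{HBBW}]
Let $\cE$ be a non-negative function on the outputs of $M$. We call $M$ \emph{$(\cE,\delta)$-ODP} if, for all neighbors $\bx,\bx'$ and all $S$,
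\[
\Pr(M(\bx)\in S)\le\delta+\int_S e^{\cE(o)}\Pr(M(\bx')\in do).
\]
\end{definition}

Hartmann et al.\ require $\cE$ to be constant on the cells of a countable partition. Our upper bound does not need this, and our lower bounds use finitely many outputs, so the results hold under either convention.

We use the filter experiment of \cite[App.~A]{HBBW}, with one label added per round. The curator holds a secret bit $\omega$. In round $i=1,\dots,I$, the adversary adaptively picks neighbors $\bx^{i,0},\bx^{i,1}$, an $(\cE_i,\delta_i)$-ODP mechanism $M_i$, and one of the labels \emph{linear} and \emph{pooled}. The filter is shown the labels so far, the parameters $\delta_1,\dots,\delta_i$, and the list of costs
\[
(\varepsilon^1,\dots,\varepsilon^{i-1},\sup\cE_i).
\]
It either halts the interaction or continues. If it continues, the adversary receives $o_i=M_i(\bx^{i,\omega})$, and the \emph{realized cost} $\varepsilon^i=\cE_i(o_i)$ is recorded. The view $V^\omega$ consists of the adversary's coins and the outputs. The smallest $\delta$ for which a filter $\cF$ guarantees $(\varepsilon,\delta)$-DP is
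\[
\OptDel(\cF,\varepsilon)=\sup\bigl[\Pr(V^0\in\cV)-e^\varepsilon\Pr(V^1\in\cV)\bigr],
\]
where the supremum is over all $I$, all adversaries and all sets $\cV$ of views.

\subsection{The majorization filter}

The \emph{charge} of a cost $a\ge0$ is
\[
c(a)=\ln\cosh(a/2)\le a^2/8 .
\]
For a finite list $\ba$ of costs, let $\Sigma_m(\ba)$ be the sum of its $m$ largest charges, padding with zeros if necessary. Write $\ba\preceq\bs$ if $\Sigma_m(\ba)\le\Sigma_m(\bs)$ for all $m\ge1$. This is weak majorization \cite{MOA} of the charges. A \emph{schedule} is a list $\bs=(s_1,\dots,s_n)$ with $0<s_1\le\dots\le s_n$. We allow $n=0$ and put $s_0=0$.

\begin{definition}[Majorization Filter]\label{def:filter}
Let $r\ge0$, let $\bs$ be a schedule and let $\delta_0\in[0,1)$. The filter $\cF_{r,\bs,\delta_0}$ continues if and only if
\begin{enumerate}
\item the linear costs sum to at most $r$,
\item the list $\ba$ of pooled costs satisfies $\ba\preceq\bs$, and
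\item $\prod_{j\le i}(1-\delta_j)\ge1-\delta_0$.
\end{enumerate}
\end{definition}

An entry of the schedule can thus pay for one output of its own size or for many smaller ones. For example, if $\bs=(s_1,b,\dots,b)$ with largest entry $b$, the second condition says that no pooled cost exceeds $b$ and that the total charge is at most that of $\bs$. A general schedule can also provide for a few large costs next to many small ones.

\subsection{The composition theorem}

Let $\theta_j=e^{s_j}-1$ and let $X_1,\dots,X_n$ be independent exponential variables of mean one. Define
\begin{equation}\label{eq:lindley}
Y_{n+1}=0,\qquad Y_j=(Y_{j+1}-s_j)_++\theta_jX_j,\qquad Y_{\bs}=Y_1 .
\end{equation}
This is Lindley's recursion \cite{Lin} for a queue with deterministic arrivals and exponential service times. For $x\in\R$ put
\[
\Delta_{\bs}(x)=1-\E\min\bigl\{1,\;e^x,\;e^{(x-Y_{\bs})/2}\bigr\}.
\]
Then $\Delta_{\bs}(x)=\E(1-e^{(x-Y_{\bs})/2})_+$ for $x\ge0$, and $\Delta_{\bs}(x)=1-e^x+e^x\Delta_{\bs}(-x)$ for all $x$.

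\begin{theorem}\label{thm:main}
For all $r\ge0$, all schedules $\bs$, all $\delta_0\in[0,1)$ and all $\varepsilon\ge0$,
\[
\OptDel(\cF_{r,\bs,\delta_0},\varepsilon)
=\delta_0+(1-\delta_0)\,\frac{e^r\Delta_{\bs}(\varepsilon-r)+\Delta_{\bs}(\varepsilon+r)}{1+e^r}.
\]
In particular, $\OptDel(\cF_{0,\bs,0},\varepsilon)=\Delta_{\bs}(\varepsilon)$.
\end{theorem}

For the empty schedule and $\varepsilon=r$, the right-hand side is $\delta_0$. Since $\sum_i\delta_i\le\delta_0$ implies the third condition of Def.~\ref{def:filter}, labeling every round linear recovers \cite[Thm.~7]{HBBW}. Taking $r=0$ and labeling every round pooled gives an ODP filter in the original, unlabeled sense.

The proof is in Appendices~\ref{app:tangent}--\ref{app:lower}. After each pooled output we replace the schedule by a residual schedule. We then show that the privacy curves of \emph{all} possible residual schedules lie below a single tangent of the current curve, each on the range of likelihood ratios that its cost permits. Because the tangent does not depend on the output, we can average over outputs and use induction. The adversary from the introduction gives the matching lower bound.

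\subsection{Optimality among filters}

Thm.~\ref{thm:main} says that the analysis of our filter is tight. The next result compares it with other filters. Let $\bs$ be non-empty and $\varepsilon\ge0$. We say that a filter \emph{tolerates} $\bs$ if there is an $\eta\in(0,s_1]$ with the following property. When all rounds are pooled and all $\delta_i$ are zero, the filter continues on every list obtained from an initial segment of $\bs$ by inserting costs of size at most $\eta$ whose sum is at most $\varepsilon+\sum_js_j$.

The value $\eta$ may be arbitrarily small. Hence any rule $\sum_i\phi(\varepsilon^i)\le B$ with $\phi\geq0$, $\phi(0)=0$ and $\phi(a)=o(a)$ as $a\to0$ tolerates $\bs$ as soon as $\sum_j\phi(s_j)<B$.

\begin{theorem}\label{thm:all}
For every non-empty schedule $\bs$ and every $\varepsilon\ge0$,
\[
\inf\{\OptDel(\cF,\varepsilon)\mid\cF\text{ tolerates }\bs\}=\Delta_{\bs}(\varepsilon).
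\]
Against each such filter, advantage at least $\Delta_{\bs}(\varepsilon)$ is reached within $2n+(\varepsilon+\sum_js_j)/\eta$ rounds by mechanisms with two outputs. The infimum is approached by $\cF_{0,\lambda\bs,0}$ as $\lambda\downarrow1$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Evaluating the bound}\label{sec:eval}

\subsection{Closed forms}

\begin{lemma}\label{lem:closed}
Let $x\ge0$.
\begin{enumerate}
\item If $s_1<\dots<s_n$, then
\[
\Delta_{\bs}(x)=\sum_{m=1}^n\beta_{1,m}\tanh(s_m/2)\,e^{-x/\theta_m},
\]
where, for $j=n,\dots,1$,
\[
\beta_{j,m}=\frac{\beta_{j+1,m}\,e^{-s_j/\theta_m}}{1-\theta_j/\theta_m}\quad(m>j),
\qquad \beta_{j,j}=1-\sum_{m>j}\beta_{j,m}.
\]
\item If $s_1=\dots=s_n=b$ and $\theta=e^b-1$, then
\[
\Delta_{\bs}(x)=\frac12\int_x^\infty e^{(x-y)/2}\sum_{m=0}^{n-1}\frac{y(y+mb)^{m-1}}{m!\,\theta^m}\,e^{-(y+mb)/\theta}\,dy .
\]
\end{enumerate}
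\end{lemma}
\begin{proof}
Let $H_j(y)=\Pr(Y_j>y)$ for $y\ge0$. By Fubini's theorem,
\begin{equation}\label{eq:tail}
\Delta_{\bs}(x)=\frac12\int_x^\infty e^{(x-y)/2}H_1(y)\,dy .
\end{equation}
By \eqref{eq:lindley}, the $H_j$ are determined by $H_{n+1}=0$, $H_j(0)=1$ and $H_j(y)+\theta_jH_j'(y)=H_{j+1}(y+s_j)$. In the first case the solution is $H_j(y)=\sum_{m\ge j}\beta_{j,m}e^{-y/\theta_m}$, and $\theta_m/(2+\theta_m)=\tanh(s_m/2)$. In the second case let $P_m(y)$ be the $m$-th summand. Then $P_0(y)=e^{-y/\theta}$, and for $m\ge1$ we have $P_m(0)=0$ and $P_m(y)+\theta P_m'(y)=P_{m-1}(y+b)$. Hence $H_j=\sum_{m\le n-j}P_m$.
\end{proof}

For distinct entries, the exact value therefore takes $O(n^2)$ arithmetic operations and exponentials on real numbers. For comparison, the classical heterogeneous formula is a sum over $2^n$ subsets \cite{MV}.

\xhdr{Application}
The filter of Whitehouse et al.\ \cite{WRRW} admits pure DP mechanisms while $\sqrt{2v\ln(1/\delta)}+v/2\le\varepsilon$, where $v$ is the sum of their squared parameters. One might hope to run it on realized costs. For $\varepsilon=1$ and $\delta=10^{-6}$ it would then tolerate the schedule $(0.18)$. By Thm.~\ref{thm:all} and Lemma~\ref{lem:closed}, its true $\delta$ would be at least $\tanh(0.09)\exp(-1/(e^{0.18}-1))>5\cdot10^{-4}$.

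\subsection{Comparison with advanced composition}

Simple estimates of $Y_{\bs}$ give square-root growth, which answers the question of Hartmann et al. Let $\Phi$ be the standard normal distribution function.

\begin{corollary}\label{cor:adv}
Let $\bs$ be non-empty and $\delta\in(0,1)$. Then $\Delta_{\bs}(\varepsilon)\le\delta$ for
\[
\varepsilon=\sqrt{2\ln(1/\delta)\textstyle\sum_j\theta_j^2}+\sum_j(\theta_j-s_j)+s_n+\theta_n\ln(1/\delta).
\]
Moreover, along any sequence of schedules with $s_n\to0$ and $\sum_js_j^2\to\mu^2>0$, and for each $x\ge0$,
\[
\Delta_{\bs}(x)\to G(x):=\Phi(\mu/2-x/\mu)-e^x\Phi(-\mu/2-x/\mu).
\]
\end{corollary}
\begin{proof}
Unrolling \eqref{eq:lindley} gives
\[
Y_{\bs}=\max_{1\le m\le n}\Bigl(s_m+\sum_{j\le m}(\theta_jX_j-s_j)\Bigr).
\]
Put $v=\sum_j\theta_j^2$ and $\zeta=\ln(1/\delta)$. For $0<\lambda<1/\theta_n$ we have
$\ln\E e^{\lambda\theta_j(X_j-1)}\le\lambda^2\theta_j^2/(2-2\lambda\theta_n)$.
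By Doob's inequality with $1/\lambda=\theta_n+\sqrt{v/(2\zeta)}$, the maximum of $\sum_{j\le m}\theta_j(X_j-1)$ exceeds $\sqrt{2v\zeta}+\theta_n\zeta$ with probability at most $\delta$. The first claim follows from $\Delta_{\bs}(\varepsilon)\le\Pr(Y_{\bs}>\varepsilon)$.

For the second claim, the summands $\theta_jX_j-s_j$ have mean $(1+o(1))s_j^2/2$, variance $(1+o(1))s_j^2$ and third absolute moment $O(s_j^3)$. By the functional central limit theorem, $Y_{\bs}$ converges in law to $\max_{t\le\mu^2}(B_t+t/2)$, where $B$ is a standard Brownian motion. The tail of this maximum is
\[
\Phi(\mu/2-y/\mu)+e^y\Phi(-\mu/2-y/\mu)=G(y)-2G'(y).
\]
Now apply dominated convergence to \eqref{eq:tail}.
\end{proof}

The limit $G$ is the privacy curve of $\mu$-Gaussian DP. It is also the limit of optimal composition with parameters fixed in advance \cite{DRS}, so output-dependent accounting loses nothing in this regime.

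\xhdr{Application}
Suppose each mechanism reports a cost between $0.001$ and $0.01$, as an instance of the Sparse Vector Technique may under the analysis of \cite{HBBW}. Take a schedule with $300$ entries equal to $0.01$. By Cor.~\ref{cor:adv}, the interaction is $(1.08,10^{-6})$-DP. On a run in which every realized cost is $0.001$, our filter admits more than $29{,}000$ mechanisms. With the same target, the filter of Hartmann et al.\ admits $1{,}071$, and that of Whitehouse et al., applied to worst-case costs, admits fewer than $410$. All three treat the mechanisms as black boxes.

\section{Conclusions}\label{sec:concl}

We determined the exact privacy guarantee of a family of filters for output-dependent costs. The family contains the linear composition of Hartmann et al., allows arbitrary heterogeneous budgets, and achieves, in the limit, the smallest $\delta$ of any filter that tolerates a given schedule.

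We do not claim that the majorization filter is the largest filter with its privacy curve. Which further lists of costs can be admitted at no loss remains open. As in \cite{HBBW}, the parameters $\delta_i$ are charged regardless of the output.

\appendix

\section{A tangent inequality}\label{app:tangent}

\xhdr{Residual schedules}
Let $0<a\le s_n$ and let $j$ be the least index with $s_j\ge a$. Define $b\in[s_{j-1},s_j]$ by
\[
c(a)+c(b)=c(s_{j-1})+c(s_j).
\]
The schedule $\bs\ominus a$ is obtained from $(s_0,s_1,\dots,s_n)$ by replacing the pair $s_{j-1},s_j$ with $b$ and deleting zeros. We also put $\bs\ominus0=\bs$. This reduction is a standard induction step in majorization theory \cite{MOA}.

\begin{lemma}\label{lem:res}
For $0\le a\le s_n$ we have $(a,\bs\ominus a)\preceq\bs$, and the two lists have the same total charge. Conversely, if $(a,\ba')\preceq\bs$, then $a\le s_n$ and $\ba'\preceq\bs\ominus a$.
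\end{lemma}
\begin{proof}
The case $a=0$ is trivial. Replacing two numbers by two numbers between them with the same sum increases no sum of $m$ largest entries, which proves the first claim. For the second, comparing $\Sigma_1$ gives $a\le s_n$. If $m\le n-j$, then $\Sigma_m(\ba')\le\Sigma_m(\bs)=\Sigma_m(\bs\ominus a)$. If $m>n-j$, then $c(a)+\Sigma_m(\ba')\le\Sigma_{m+1}(\bs)=c(a)+\Sigma_m(\bs\ominus a)$.
\end{proof}

\xhdr{Notation}
\emph{In the rest of this appendix all costs are halved.} A cost $2a$ is written as $a$ and has charge $\ln\cosh a$, and $\preceq$ and $\ominus$ are read accordingly.

We work with even continuous functions that are smooth on $[0,\infty)$. Derivatives at $0$ are right derivatives. If $u'(0)=0$, then $u\in C^2(\R)$. Put
\[
\rho_u=u-u'',\qquad L_zu=u\cosh z+u'\sinh z .
\]
Let $\cC$ be the class of such functions with $u'(0)\le0$ for which $\rho_u$ is non-negative and non-increasing on $[0,\infty)$. The operators $L_z$ commute with each other and with differentiation, and
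\begin{align}
L_aL_bw&=L_{a+b}w-\sinh a\,\sinh b\;\rho_w,\label{eq:LL}\\
(L_zw)(y-z)&=w(y)+\int_0^z\sinh t\;\rho_w(y-t)\,dt\qquad(w\in C^2(\R)).\label{eq:taylor}
\end{align}
The first identity follows by expanding, the second by differentiating in $z$. For $a>0$ we have the comparison principle
\begin{equation}\label{eq:cmp}
Z(0)\ge0\ \text{ and }\ L_aZ\ge0\text{ on }[0,\infty)\quad\Longrightarrow\quad Z\ge0\text{ on }[0,\infty),
\end{equation}
because $e^{\xi\coth a}Z(\xi)$ is then non-decreasing.

For $a>0$ let $T_au$ be the even function determined by
\begin{equation}\label{eq:T}
(L_aT_au)(\xi)=u(\xi+a)\quad(\xi\ge0),\qquad T_au(0)=u(a)/\cosh a .
\end{equation}
Then $(T_au)'(0)=0$, and by \eqref{eq:cmp} the operator $T_a$ preserves pointwise inequalities. We let $T_0$ be the identity, so that \eqref{eq:T} also holds for $a=0$. For a list $\ba=(a_1,\dots,a_m)$ in any order, put
\[
k_\emptyset(\xi)=e^{-|\xi|},\qquad k_{\ba}=T_{a_1}\cdots T_{a_m}k_\emptyset .
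\]

\begin{lemma}\label{lem:rep}
For every schedule $\bs$ we have $k_{\bs}(\xi)=\E\exp(-\max\{|\xi|,Y_{2\bs}/2\})$. In particular, $k_{\bs}\le k_\emptyset$.
\end{lemma}
\begin{proof}
In halved units, a step of \eqref{eq:lindley} is $U\mapsto(U-a)_++\gamma X$ with $\gamma=e^a\sinh a$, so that $1+\gamma=e^a\cosh a$. Fix $z\ge0$, and for $\xi\geq0$ put $w(\xi)=\E e^{-\max\{\xi,z+\gamma X\}}$. For $\xi\le z$ this equals $e^{-z}/(1+\gamma)$. For $\xi\ge z$, with $h=e^{-(\xi-z)/\gamma}$,
\[
w(\xi)=e^{-\xi}\Bigl(1-h+\frac h{1+\gamma}\Bigr),\qquad w'(\xi)=-e^{-\xi}(1-h).
\]
Hence $w'(0)=0$ and $(1+\gamma)w+\gamma w'=e^{-\max\{\xi,z\}}$. For $z=(U-a)_+$ this reads $L_aw(\xi)=e^{-\max\{\xi+a,U\}}$. Averaging over $U$ gives \eqref{eq:T}, and the claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:class}
Let $u\in\cC$ and put $A_u(a)=u(a)-u'(a)\coth a$ for $a>0$. Then $A_u$ is non-increasing, and $A_u(0+)=\rho_u(0)$ if $u'(0)=0$. Moreover, $\rho_{T_au}(0)=A_u(a)/\cosh a$ and $T_au\in\cC$. In particular, every $k_{\ba}$ lies in $\cC$.
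\end{lemma}
\begin{proof}
Since $(u\sinh-u'\cosh)'=\rho_u\cosh$,
\[
A_u(a)=\frac1{\sinh a}\Bigl(-u'(0)+\int_0^a\rho_u(y)\cosh y\,dy\Bigr)\ge\rho_u(a)\geq0 .
\]
This gives the limit at $0$, and also $A_u'=(\rho_u-A_u)\coth\le0$.

Let $w=T_au$. Differentiating \eqref{eq:T} at $0$ gives $w''(0)=u'(a)/\sinh a$, so $\rho_w(0)=A_u(a)/\cosh a\ge0$. Also $L_a\rho_w(\xi)=\rho_u(\xi+a)\ge0$ for $\xi\geq0$, so $\rho_w\ge0$ by \eqref{eq:cmp}. At $\xi=0$ this equation gives $\rho_w'(0)\sinh a=\rho_u(a)-A_u(a)\le0$. Since $L_a\rho_w'(\xi)=\rho_u'(\xi+a)\le0$, another use of \eqref{eq:cmp} gives $\rho_w'\le0$. Finally, $k_\emptyset\in\cC$.
\end{proof}

\xhdr{Exchanging two costs}
The next lemma is the reason for the charge $\ln\cosh$. For $a>0$, write $w\to_av$ if
\[
w'(0)=0\quad\text{and}\quad L_aw(\xi)\le v(\xi+a)\ \text{ for all }\xi\ge0 .
\]
By \eqref{eq:cmp}, applied to $T_av-w$, the relation $w\to_av$ implies $w\le T_av$.

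\begin{lemma}\label{lem:two}
Let $u\in\cC$, let $0\le s\le t$, and let $a,b\in[s,t]$ satisfy $a>0$ and $\cosh a\cosh b=\cosh s\cosh t$. Then $T_sT_tu\to_aT_bu$.
\end{lemma}
\begin{proof}
If $b=0$, then $s=0$ and $a=t$, and the claim is \eqref{eq:T}. So let $b>0$. Put $C=\cosh s\cosh t$ and $w=T_sT_tu$, and note that $w'(0)=0$. We have
\[
\cosh(a+b)+\cosh(a-b)=2C=\cosh(s+t)+\cosh(t-s)
\]
and $|a-b|\le t-s$. Hence $a+b\ge s+t$.

\emph{Step 1: $w(0)\le T_aT_bu(0)$.}
Solving \eqref{eq:T} gives
\[
\cosh t\;T_tu(\xi)=u(t)+\int_0^\xi\bigl(1-e^{-(\xi-y)\coth t}\bigr)u'(y+t)\,dy .
\]
Taking $\xi=s$, we obtain
\begin{equation}\label{eq:h}
C\,T_sT_tu(0)=u(0)+\int_0^\infty h_{s,t}\,u',\qquad
h_{s,t}(y)=\begin{cases}1,&y\le t,\\ 1-e^{-(s+t-y)_+\coth t},&y>t.\end{cases}
\end{equation}
The same formula holds with $(a,b)$ in place of $(s,t)$. The compactly supported function $h=h_{s,t}-h_{a,b}$ is non-negative on $[0,t]$. It is non-positive on $(t,\infty)$, because $t\ge b$ and $s+t\le a+b$. Formula \eqref{eq:h} also applies to $u=\cosh$, which every $T_z$ fixes. Therefore $\int h\sinh=0$.

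For $u\in\cC$, the ratio $u'/\sinh$ is non-decreasing on $(0,\infty)$. Indeed, its derivative has the sign of $u''\sinh-u'\cosh$, which equals $-u'(0)\ge0$ at $0$ and has derivative $-\rho_u'\sinh\ge0$. Consequently,
\[
C\bigl(w(0)-T_aT_bu(0)\bigr)=\int_0^\infty h(y)\sinh y\,\Bigl(\frac{u'(y)}{\sinh y}-\frac{u'(t)}{\sinh t}\Bigr)dy\le0 .
\]

\emph{Step 2: $L_aL_bw(\xi)\le u(\xi+a+b)$ for $\xi\ge0$.}
Fix $\xi$ and let
\[
\Pi(z)=L_zw(\xi)-(\cosh z-C)\rho_w(\xi),\qquad D(z)=u(\xi+z)-\Pi(z),\qquad z_0=s+t .
\]
By \eqref{eq:LL}, $\Pi(a+b)=L_aL_bw(\xi)$ and $\Pi(z_0)=L_sL_tw(\xi)=u(\xi+z_0)$. Thus $D(z_0)=0$. Since $\Pi'(z)=L_zw'(\xi)$, identity \eqref{eq:LL} for $w'$ gives
\[
D'(z_0)=L_sL_tw'(\xi)-L_{s+t}w'(\xi)=-\sinh s\,\sinh t\;\rho_w'(\xi)\ge0 .
\]
By Lemma~\ref{lem:class}, both $\rho_{T_tu}$ and $\rho_w$ are non-increasing, so
\[
\rho_u(\xi+z_0)=L_t\rho_{T_tu}(\xi+s)\le\cosh t\;\rho_{T_tu}(\xi+s)=\cosh t\;L_s\rho_w(\xi)\le C\rho_w(\xi).
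\]
Hence $D''(z)-D(z)=C\rho_w(\xi)-\rho_u(\xi+z)\ge0$ for $z\ge z_0$. For such $z$,
\[
D(z)=D'(z_0)\sinh(z-z_0)+\int_{z_0}^z\sinh(z-y)\,(D''-D)(y)\,dy\ge0 .
\]
Now take $z=a+b$.

\emph{Step 3.}
Let $Z(\xi)=T_bu(\xi+a)-L_aw(\xi)$. By Step 1, $Z(0)=\cosh a\,(T_aT_bu(0)-w(0))\ge0$. By Step 2, $L_bZ\ge0$. So $Z\ge0$ by \eqref{eq:cmp}.
\end{proof}

\begin{lemma}\label{lem:order}
Let $\bs$ be a schedule. If $0<a\le s_n$, then $k_{\bs}\to_ak_{\bs\ominus a}$. If $\ba$ is any list with $\ba\preceq\bs$, then $k_{\ba}\ge k_{\bs}$.
\end{lemma}
\begin{proof}
We first show that, for $v,w\in\cC$ and $0<s\le a$,
\begin{equation}\label{eq:prop}
w\to_av\quad\Longrightarrow\quad T_sw\to_aT_sv .
\end{equation}
Let $Z(\xi)=T_sv(\xi+a)-L_aT_sw(\xi)$. Then $L_sZ(\xi)=v(\xi+s+a)-L_aw(\xi+s)\ge0$. Lemma~\ref{lem:two} with $t=a$ and $b=s$ implies $T_sT_av\le T_aT_sv$. Together with $w\le T_av$, this gives
\[
Z(0)=\cosh a\,\bigl(T_aT_sv(0)-T_sw(0)\bigr)\ge0 .
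\]
So \eqref{eq:prop} follows from \eqref{eq:cmp}.

Let $j$ and $b$ be as in the definition of $\bs\ominus a$, and let $u=k_{(s_{j+1},\dots,s_n)}$. Lemma~\ref{lem:two} gives $T_{s_{j-1}}T_{s_j}u\to_aT_bu$. Applying \eqref{eq:prop} with $s=s_{j-2},\dots,s_1$ in turn proves the first claim.

The second claim follows by induction on the length of $\ba$. The empty list is covered by Lemma~\ref{lem:rep}. For $\ba=(a,\ba')$, Lemma~\ref{lem:res}, the induction hypothesis and the first claim give $k_{\ba}=T_ak_{\ba'}\ge T_ak_{\bs\ominus a}\ge k_{\bs}$. The last step is trivial if $a=0$.
\end{proof}

\xhdr{Steps toward the origin}
Lemma~\ref{lem:order} controls steps that lead away from $0$. To control the others, we need to quantify the effect of unused charge.

\begin{lemma}\label{lem:slack}
Let $\bs$ be non-empty, let $\ba\preceq\bs$, and let $d\geq0$ be the difference of their total charges. Then
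\[
k_{\ba}(0)\ge k_{\bs}(0)+(e^d-1)\,\rho_{k_{\bs}}(0).
\]
\end{lemma}
\begin{proof}
Let $\Gamma$ be the total charge of $\bs$. For $0<\tau\le\Gamma$, let $\bs[\tau]=(\sigma,s_{j+1},\dots,s_n)$, where $j$ and $\sigma\in(0,s_j]$ are chosen to make the total charge $\tau$. Let $\bs[0]$ be empty. Then $\Sigma_m(\bs[\tau])=\min\{\Sigma_m(\bs),\tau\}$, so $\ba\preceq\bs[\Gamma-d]$. Put
\[
\varphi(\tau)=k_{\bs[\tau]}(0),\qquad\psi(\tau)=e^\tau\rho_{k_{\bs[\tau]}}(0).
\]
Consider an interval on which $j$ is constant. Let $u=k_{(s_{j+1},\dots,s_n)}$, and let $\tau_j$ be the total charge of $(s_{j+1},\dots,s_n)$. By \eqref{eq:T} and Lemma~\ref{lem:class},
\[
\tau=\tau_j+\ln\cosh\sigma,\qquad\varphi=\frac{u(\sigma)}{\cosh\sigma},\qquad\psi=e^{\tau_j}A_u(\sigma),\qquad
\frac{d\varphi}{d\tau}=-\frac{A_u(\sigma)}{\cosh\sigma}=-e^{-\tau}\psi .
\]
Thus $\varphi$ is continuous on $[0,\Gamma]$, and $\psi$ is non-increasing on each such interval. If $j<n$, then $u'(0)=0$, so $\psi(\tau_j+)=e^{\tau_j}\rho_u(0)=\psi(\tau_j)$. Hence $\psi$ is non-increasing on all of $(0,\Gamma]$. By Lemma~\ref{lem:order},
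\[
k_{\ba}(0)-k_{\bs}(0)\ge\varphi(\Gamma-d)-\varphi(\Gamma)\ge\psi(\Gamma)\int_{\Gamma-d}^{\Gamma}e^{-\tau}d\tau=(e^d-1)\rho_{k_{\bs}}(0).\qedhere
\]
\end{proof}

\begin{lemma}[Tangent inequality]\label{lem:tangent}
Let $0<a\le s_n$. For all $\xi\in\R$ and $|z|\le a$,
\[
k_{\bs\ominus a}(\xi+z)\ge L_zk_{\bs}(\xi).
\]
\end{lemma}
\begin{proof}
Write $w=k_{\bs}$, $v=k_{\bs\ominus a}$ and $y=\xi+z$. Both functions are even, so we may assume $y\ge0$. The function $\rho_w$ is even, non-negative and non-increasing on $[0,\infty)$. Hence $0\le\rho_w(y+t)\le\rho_w(y-t)$ for $t\ge0$, and \eqref{eq:taylor} gives $(L_zw)(y-z)\le(L_aw)(y-a)$. It remains to bound the latter by $v(y)$.

For $y\ge a$ this is Lemma~\ref{lem:order}. For $0\le y<a$, identity \eqref{eq:taylor} gives
\[
(L_aw)(y-a)=(L_yw)(0)+\int_y^a\sinh t\;\rho_w(y-t)\,dt\le w(0)\cosh y+\rho_w(0)(\cosh a-\cosh y).
\]
By Lemma~\ref{lem:res}, the list $\ba=(y,\bs\ominus a)$ satisfies $\ba\preceq\bs$, with $e^d=\cosh a/\cosh y$. Also $k_{\ba}(0)=v(y)/\cosh y$. So Lemma~\ref{lem:slack} says that the right-hand side is at most $v(y)$.
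\end{proof}

\section{Proof of the upper bound in Thm.~\ref{thm:main}}\label{app:upper}

We return to the original units. For $p,q\ge0$ let
\[
K_{\bs}(p,q)=\E\min\bigl\{p,\;q,\;\sqrt{pq}\,e^{-Y_{\bs}/2}\bigr\}.
\]
This function is symmetric, concave, homogeneous of degree one, non-decreasing in each argument, and at most $\min\{p,q\}$. For $p,q>0$ and $x=\ln(q/p)$, Lemma~\ref{lem:rep} gives
\begin{equation}\label{eq:K}
K_{\bs}(p,q)=\sqrt{pq}\;k_{\bs/2}(x/2)=p\,(1-\Delta_{\bs}(x)).
\end{equation}
Put $\pi_r=e^r/(1+e^r)$, $\bar\pi_r=1-\pi_r$ and
\[
K_{r,\bs}(p,q)=K_{\bs}(\pi_rp,\bar\pi_rq)+K_{\bs}(\bar\pi_rp,\pi_rq).
\]
This function is again homogeneous, non-decreasing and at most $\min\{p,q\}$. By \eqref{eq:K}, Thm.~\ref{thm:main} is the statement
\begin{equation}\label{eq:goal}
\OptDel(\cF_{r,\bs,\delta_0},\varepsilon)=1-(1-\delta_0)K_{r,\bs}(1,e^\varepsilon).
\end{equation}
Call two numbers $f,g\ge0$ \emph{$a$-close} if $f\le e^ag$ and $g\le e^af$.

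\begin{lemma}\label{lem:linear}
Fix $r$, $\bs$ and $p,q>0$. There are linear forms $\ell_1,\ell_2$ on $\R^2$ with $\ell_1(1,1)=\ell_2(1,1)=K_{r,\bs}(p,q)$ such that, for all $a\geq0$ and all $a$-close $f,g$,
\begin{align*}
K_{r,\bs\ominus a}(pf,qg)&\ge\ell_1(f,g)&&\text{if }a\le s_n,\\
K_{r-a,\bs}(pf,qg)&\ge\ell_2(f,g)&&\text{if }a\le r.
\end{align*}
\end{lemma}
\begin{proof}
If $a=0$ or $f=g=0$, both statements hold by homogeneity for any linear form with the required value at $(1,1)$. This settles $\ell_1$ for empty $\bs$ and $\ell_2$ for $r=0$. Otherwise we may assume $a,f,g>0$.

Let $w=k_{\bs/2}$, $\xi=\frac12\ln(q/p)$ and $z=\frac12\ln(g/f)$, so that $|z|\le a/2$. We have
\begin{equation}\label{eq:lin}
\sqrt{fg}\;L_zw(\xi)=\frac{f+g}2\,w(\xi)+\frac{g-f}2\,w'(\xi).
\end{equation}
By \eqref{eq:K} and Lemma~\ref{lem:tangent}, $K_{\bs\ominus a}(pf,qg)$ is at least $\sqrt{pq}$ times \eqref{eq:lin}. This lower bound is linear in $(f,g)$, does not depend on $a$, and equals $K_{\bs}(p,q)$ at $(1,1)$. Applying it to both terms of $K_{r,\bs}$ and adding gives $\ell_1$.

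Let $J(f,g)=K_{\bs}(pf,qg)$, and let $\ell_2$ be the linear form that agrees with $J$ at $(\pi_r,\bar\pi_r)$ and $(\bar\pi_r,\pi_r)$. These vectors sum to $(1,1)$, so $\ell_2(1,1)=K_{r,\bs}(p,q)$. They span the cone of $r$-close pairs, and on this cone $J\ge\ell_2$ by concavity and homogeneity. The pairs $(\pi_{r-a}f,\bar\pi_{r-a}g)$ and $(\bar\pi_{r-a}f,\pi_{r-a}g)$ lie in the cone and sum to $(f,g)$. Adding the two inequalities proves the second statement.
\end{proof}

\begin{lemma}\label{lem:split}
Let $M$ be $(\cE,\delta)$-ODP with $\delta<1$. Let $f,g$ be the densities of its outputs on two neighbors, with respect to a common measure. Then there are probability densities $\tilde f,\tilde g$ with $f\ge(1-\delta)\tilde f$ and $g\ge(1-\delta)\tilde g$ such that $\tilde f(o),\tilde g(o)$ are $\cE(o)$-close for every $o$.
\end{lemma}
\begin{proof}
Let $h=\min\{f,g\}$, $f_1=\min\{f,e^{\cE}g\}$ and $g_1=\min\{g,e^{\cE}f\}$. Both $f_1$ and $g_1$ lie between $h$ and $e^{\cE}h$. The ODP inequality for the set $\{f>e^{\cE}g\}$ gives $\int f_1\ge1-\delta$, and likewise $\int g_1\ge1-\delta$. By symmetry assume $\int f_1\ge\int g_1$. Since $\int h\le\int g_1$, some convex combination $f_2$ of $h$ and $f_1$ has $\int f_2=\int g_1$. It is at most $f$ and also lies between $h$ and $e^{\cE}h$. Divide $f_2$ and $g_1$ by their common integral.
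\end{proof}

\begin{proof}[Proof of ``$\le$'' in \eqref{eq:goal}]
By conditioning on its coins, we may assume that the adversary is deterministic. After a halt we fill the remaining rounds with constant mechanisms that have $\cE_i=0$ and $\delta_i=0$. The conditions of Def.~\ref{def:filter} are preserved when a cost is lowered, so the realized costs satisfy them on every run. It therefore suffices to prove the following claim and to take $(p,q)=(1,e^\varepsilon)$ and $\kappa=1-\delta_0$.

\emph{Claim.} Let $0<\kappa\le1$. Suppose that on every run of a deterministic $I$-round adversary the realized linear costs sum to at most $r$, the realized pooled costs are $\preceq\bs$, and $\prod_i(1-\delta_i)\ge\kappa$. Then for all $p,q\ge0$ and all $\cV$,
\[
p\Pr(V^0\notin\cV)+q\Pr(V^1\in\cV)\ge\kappa K_{r,\bs}(p,q).
\]

We use induction on $I$. The claim is trivial if $pq=0$. For $I=0$ the left-hand side is at least $\min\{p,q\}$. For $I\ge1$, let $f,g$ be the densities of the first output, and let $\tilde f,\tilde g$ be as in Lemma~\ref{lem:split}. For an output $o$ with cost $a=\cE_1(o)$, let $(r_o,\bs_o)$ be $(r,\bs\ominus a)$ if the first round is pooled, and $(r-a,\bs)$ if it is linear. Let $\ell$ be $\ell_1$ or $\ell_2$ accordingly. The label is chosen before the output, so $\ell$ does not depend on $o$.

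By Lemma~\ref{lem:res}, the remaining rounds satisfy the hypothesis with $r_o$, $\bs_o$ and $\kappa/(1-\delta_1)$. Write $V_o^\omega$ for their view and $\cV_o$ for the section of $\cV$ at $o$. Then
\begin{align*}
pf(o)\Pr(V^0_o\notin\cV_o)+qg(o)\Pr(V^1_o\in\cV_o)
&\ge\frac\kappa{1-\delta_1}K_{r_o,\bs_o}\bigl(pf(o),qg(o)\bigr)\\
&\ge\kappa K_{r_o,\bs_o}\bigl(p\tilde f(o),q\tilde g(o)\bigr)\\
&\ge\kappa\,\ell\bigl(\tilde f(o),\tilde g(o)\bigr).
\end{align*}
The three steps use the induction hypothesis, monotonicity with homogeneity, and Lemma~\ref{lem:linear}. Integrating over $o$ gives the lower bound $\kappa\,\ell(1,1)=\kappa K_{r,\bs}(p,q)$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

Fix distinct neighbors $\bx^0,\bx^1$. Two distributions $f,g$ on a finite set define a mechanism that samples from $f$ on $\bx^0$ and from $g$ on every other database. If both are positive, this mechanism is $(|\ln(g/f)|,0)$-ODP.

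\begin{lemma}\label{lem:attack}
Let $\bs$ be non-empty, $0<\eta\le s_1$ and $p,q>0$. Put $\Lambda=|\ln(q/p)|+\sum_js_j$. There is an adversary that uses at most $2n+\Lambda/\eta$ pooled rounds, each with two outputs and $\delta_i=0$, with the following properties.
\begin{enumerate}
\item Every list shown to the filter is an initial segment of $\bs$ with inserted costs of size at most $\eta$ and sum at most $\Lambda$.
\item If the filter never halts, then $\sum_v\min\{p\Pr(V^0=v),\,q\Pr(V^1=v)\}\le K_{\bs}(p,q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a history $h$, let $p_h$ be $p$ times its probability under $\omega=0$, and let $q_h$ be $q$ times its probability under $\omega=1$. Put $x=\ln(q_h/p_h)$. The adversary keeps an index $j$, initially $1$, and stops when $j=n+1$. We describe a round for $x\ge0$. For $x<0$ the roles of $f$ and $g$ are exchanged.

Put $t=\min\{\eta,x\}$ if $x>0$, and $t=s_j$ if $x=0$. The adversary uses the mechanism whose two outputs have likelihood ratios $g/f=e^{s_j}$ and $g/f=e^{-t}$. Under $f$, the first output has probability $(1-e^{-t})/(e^{s_j}-e^{-t})$. When $x>0$, we call the second output \emph{small}, and it leaves $j$ unchanged. Every other output has cost $s_j$ and increases $j$ by one.

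A small output lowers $|x|$ by its cost, and any other output raises $|x|$ by at most $s_j$. So the small costs sum to at most $\Lambda$. A small cost below $\eta$ leads to $x=0$, and the next round increases $j$. Hence there are at most $2n+\Lambda/\eta$ rounds. Each round has $\sup\cE=s_j$, which proves the first property.

Assign to a history with index $j$ the value $K_{(s_j,\dots,s_n)}(p_h,q_h)$. We show that the values of its two children sum to at most its own. By symmetry let $x\ge0$. Put $\xi=x/2$ and $w=k_{(s_j,\dots,s_n)/2}$, and for an output $o$ put $z=\frac12\ln(g(o)/f(o))$. By \eqref{eq:K}, the value of that child is at most
\[
\sqrt{p_hq_h}\,\sqrt{f(o)g(o)}\;L_zw(\xi).
\]
If the output increases $j$, this holds with equality by \eqref{eq:T}, using evenness when $\xi=0$. For a small output it is the inequality $w(\xi+z)\le L_zw(\xi)$, which follows from \eqref{eq:taylor} and $\rho_w\ge0$. By \eqref{eq:lin}, the two bounds sum to $\sqrt{p_hq_h}\,w(\xi)$, the value of $h$. The root has value $K_{\bs}(p,q)$, and each leaf has value $\min\{p_h,q_h\}$. This proves the second property.
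\end{proof}

We need three more observations. First, for finitely many views,
\begin{equation}\label{eq:test}
\max_{\cV}\bigl[\Pr(V^0\in\cV)-e^\varepsilon\Pr(V^1\in\cV)\bigr]=1-\sum_v\min\{\Pr(V^0=v),\,e^\varepsilon\Pr(V^1=v)\}.
\end{equation}
Second, let $\bs$ be non-empty and $0<\lambda<1$. Suppose $\ba$ consists of an initial segment of $\lambda\bs$ and of costs at most $\eta$ with sum at most $\Lambda$. The latter have total charge at most $\eta\Lambda/8$. Since $\Sigma_m(\bs)-\Sigma_m(\lambda\bs)\ge c(s_n)-c(\lambda s_n)>0$ for all $m\geq1$,
\begin{equation}\label{eq:fit}
\ba\preceq\bs\qquad\text{whenever }\eta\Lambda/8\le c(s_n)-c(\lambda s_n).
\end{equation}
Third, $Y_{\lambda\bs}\to Y_{\bs}$ pointwise as $\lambda\to1$. By bounded convergence, $K_{r,\lambda\bs}\to K_{r,\bs}$ and $\Delta_{\lambda\bs}\to\Delta_{\bs}$.

\begin{proof}[Proof of ``$\ge$'' in \eqref{eq:goal}]
In a first, linear round, the adversary uses the $(r,\delta_0)$-DP randomized response of Kairouz et al.\ \cite{KOV}, with constant cost $r$. Here
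\[
f=\bigl(\delta_0,\ (1-\delta_0)\pi_r,\ (1-\delta_0)\bar\pi_r,\ 0\bigr),
\]
and $g$ is the same vector reversed. After the first or last output the adversary stops, and these views contribute nothing to the sum in \eqref{eq:test}. If $\bs$ is empty, it also stops after the other outputs, and the sum equals $(1-\delta_0)K_{r,\bs}(1,e^\varepsilon)$.

Otherwise fix $0<\lambda<1$. After a middle output $o$, the adversary follows Lemma~\ref{lem:attack} with the schedule $\lambda\bs$ and $(p,q)=(f(o),e^\varepsilon g(o))$. By \eqref{eq:fit}, the filter never halts if $\eta$ is small enough. The sum in \eqref{eq:test} is then at most $(1-\delta_0)K_{r,\lambda\bs}(1,e^\varepsilon)$. Letting $\lambda\uparrow1$ completes the proof of Thm.~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:all}]
A filter that tolerates $\bs$ never halts the adversary of Lemma~\ref{lem:attack} with $(p,q)=(1,e^\varepsilon)$ and the corresponding $\eta$. By \eqref{eq:test} and \eqref{eq:K}, this adversary has advantage at least $1-K_{\bs}(1,e^\varepsilon)=\Delta_{\bs}(\varepsilon)$, within the stated number of rounds.

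Conversely, let $\lambda>1$. By \eqref{eq:fit}, applied to the schedule $\lambda\bs$ and the factor $1/\lambda$, the filter $\cF_{0,\lambda\bs,0}$ tolerates $\bs$. By Thm.~\ref{thm:main}, its optimal $\delta$ is $\Delta_{\lambda\bs}(\varepsilon)$, which tends to $\Delta_{\bs}(\varepsilon)$ as $\lambda\downarrow1$.
\end{proof}

\end{document}
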